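\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Din}{\bar D_{\mathrm{in}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\let\leq\leqslant
\let\geq\geqslant

\begin{document}

\title{A 4/3 law for the transients of a scale-free linear protocol for saturated discrete-time double integrators, and a protocol that avoids it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the worst-case transients of the scale-free linear protocol of Liu, Saberi and Stoorvogel for saturated discrete-time double integrators grow with the network. The protocol states start at zero, the initial regulation errors are at most a fixed number $\rho$, and for partial-state coupling the in-degree bounds are uniformly bounded. On every network the peak position error is asymptotically at most $\frac12(\frac32\rho m)^{2/3}$, where $m$ is the largest second moment of the time a random walk needs to reach the exosystem. For large $\rho$ this bound is attained, constant included, whenever the mean hitting times of neighboring nodes differ by a bounded amount. On a directed path of $N$ agents there is a critical value of $\rho$. The synchronization time has order $N$ below it and order $N^{4/3}$ above it, whereas without saturation it always has order $N$. Changing one scalar in the protocol keeps it linear, scale-free and globally convergent, and restores order $N$ on the path for every $\rho$. No protocol that passes information one hop per step has a better order.
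\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called scale-free if it is designed without knowledge of the communication graph or of the number of agents. Liu, Saberi and Stoorvogel \cite{LSS} gave such a protocol for discrete-time double integrators with saturating actuators. It is linear, and it achieves global regulated state synchronization for all feedback gains in an explicit triangle. We ask how large the errors become before they converge, and how long convergence takes.

The related literature can be grouped as follows.
\begin{enumerate}
\item Scale-free linear protocols under saturation are constructed in \cite{LSSN,LSS2,LSS}. The triangle of gains also governs a single saturated double integrator, see \cite{YSS}. These results concern convergence and do not give its dependence on the size of the network.
\item A single double integrator with saturated linear feedback is sensitive to disturbances. It is not input-to-state stable \cite{ShiSaberi}, although certain classes of disturbances keep it bounded \cite{WSSG}. The work closest to ours is that of Chitour \cite{Chitour}. He found the orders of magnitude of the nonlinear gains of the continuous-time loop when an arbitrary $L^p$ signal is added inside the saturation.
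\item For linear networks of double integrators, the growth of errors with the network size is studied in \cite{BJMP,CV,FS}. Hansson and Tegling \cite{HT1,HT2} obtain graph-independent transient bounds by placing two first-order consensus loops with different gains in series. These results do not involve saturation.
\end{enumerate}

In our setting there is no external disturbance, and the network itself excites the agents. Consider a long directed path. At time $t$, an agent's estimate of the reference position is wrong by about $t$ times an average of initial velocity errors. The average extends over about $\sqrt t$ agents, and this window moves upstream at constant speed. A saturated agent that oscillates with amplitude $a$ has half-period about $2\sqrt{2a}$. Once $a\gg t$, the window is short compared with the half-period, so a suitable pattern of initial velocities of size $\rho$ can stay in phase with the oscillation. Each half-period then adds about $2\rho t$ to the amplitude. This suggests
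\[
\dot a\approx \rho t/\sqrt{2a},\qquad\text{that is,}\qquad (2a)^{3/2}\approx\tfrac32\rho t^2 .
\]
The effect resembles autoresonance in nonlinear oscillators \cite{FF}.

We prove that this picture is exact, under the conventions of Section~\ref{sec:problem}. Theorem~\ref{th:upper} gives an upper bound for all networks. Theorem~\ref{th:lower} shows that the bound on the peak is attained, for large $\rho$, on a class of networks that includes directed paths and trees with unit weights. Its constant does not depend on the gains, so no choice within the triangle of \cite{LSS} helps. Theorem~\ref{th:path} shows that on the path the synchronization time jumps from order $N$ to order $N^{4/3}$ at a critical radius, with no intermediate exponent. Theorem~\ref{th:design} removes the resonance by running the position and velocity estimates at different consensus rates. The idea of unequal rates comes from the linear theory in \cite{HT1,HT2}, and the Lyapunov function in Lemma~\ref{lem:V} is that of \cite{LSS}. To our knowledge, the exponent, its constant and the threshold have not been obtained before.

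\subsection*{Graphs and notation}

The agents are the nodes $1,\ldots,N$ of a directed graph with weights $a_{ij}\geq0$ and $a_{ii}=0$. Agent $i$ listens to agent $j$ if $a_{ij}>0$. The Laplacian $L$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\neq i$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\one$ for the vector of ones, and $\Delta f(t)=f(t+1)-f(t)$.

\section{System description and problem formulation}\label{sec:problem}

The agents and the exosystem are
\[
x_i(t+1)=Ax_i(t)+B\sigma(u_i(t)),\quad y_i=Cx_i,\qquad x_r(t+1)=Ax_r(t),\quad y_r=Cx_r,
\]
where
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad \sigma(u)=\sgn(u)\min(1,|u|).
\]
We have $C=I$ for full-state coupling and $C=(1\ \ 0)$ for partial-state coupling. The vector-valued agents of \cite{LSS} consist of independent copies of this model. The regulation error of agent $i$ is $\tilde x_i=x_i-x_r$, with position component $p_i$ and velocity component $v_i$.

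Let $\iota_i=1$ if agent $i$ measures its output relative to the exosystem, and $\iota_i=0$ otherwise. Agent $i$ knows a bound $\Din(i)\geq\sum_ja_{ij}$. A \emph{network} consists of these data, and we always assume that every agent can be reached from an agent with $\iota_i=1$. Put
\[
M=\diag\Big\{\frac1{2+\Din(i)}\Big\}\big(L+\diag\{\iota_i\}\big),\qquad P=I-M .
\]
The matrix $P$ is called $\bar D$ in \cite{LSS}. As in the proofs of that paper, agent $i$ measures $\bar\zeta_i=\sum_jM_{ij}(y_j-y_r)$. Through the additional information exchange it also obtains $\sum_jM_{ij}\xi_j$ for protocol variables $\xi_j$. We consider the following protocols.

\begin{tcolorbox}[breakable,colback=white]
For full-state coupling,
\begin{equation}\label{eq:full}
\chi_i(t+1)=A\chi_i(t)+B\sigma(u_i(t))+\Gamma\Big(\bar\zeta_i(t)-\sum_jM_{ij}\chi_j(t)\Big).
\end{equation}
For partial-state coupling, with $A-FC$ Schur stable,
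\begin{equation}\label{eq:partial}
\begin{aligned}
\hat x_i(t+1)&=(A-FC)\hat x_i(t)+B\sum_jM_{ij}\sigma(u_j(t))+F\bar\zeta_i(t),\\
\chi_i(t+1)&=A\chi_i(t)+B\sigma(u_i(t))+\Gamma\Big(\hat x_i(t)-\sum_jM_{ij}\chi_j(t)\Big).
\end{aligned}
\end{equation}
In both cases $u_i=-K\chi_i$ with $K=(k_1\ \ k_2)$, and $\Gamma=A\diag\{1,\gamma\}$ with $0<\gamma\leq1$. The gains satisfy
\begin{equation}\label{eq:gains}
0<k_1<2,\qquad \tfrac32k_1<k_2<2+\tfrac12k_1 .
\end{equation}
\end{tcolorbox}

For $\gamma=1$ these are the protocols of \cite{LSS}, and \eqref{eq:gains} is the triangle found there. We write $\kappa=k_2/k_1$, so that $\kappa>3/2$.

\begin{problem}\label{prob}
Fix a radius $\rho>0$ and a tolerance $\eps>0$. Call an initial condition \emph{admissible} if the protocol states are zero and $\|\tilde x_i(0)\|\leq\rho$ for all $i$. Determine how the following quantities grow with the network:
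\begin{enumerate}
\item the \emph{peak} $\Pi_i$, which is the supremum of $|p_i(t)|$ over all $t\geq0$ and all admissible initial conditions;
\item the \emph{synchronization time} $T_s$, which is the least time from which on $\max_i\|\tilde x_i(t)\|\leq\eps$ holds for all admissible initial conditions.
\end{enumerate}
\end{problem}

Unless stated otherwise, the results hold for both \eqref{eq:full} and \eqref{eq:partial}. For \eqref{eq:partial} the transient estimates assume that $\Din(i)\leq\bar d$ for all $i$, with $\bar d$ fixed. The letter $c$ denotes a positive constant that may change from line to line. It may depend on $k_1,k_2,\gamma,\eps,F$, and on $\bar d$ and the number $\beta$ below when these are assumed. It depends neither on $\rho$ nor otherwise on the network. The symbols $O$, $o$ and $\Theta$ may also depend on $\rho$, and are uniform over the networks considered.

The answer to Problem~\ref{prob} involves a random walk. The matrix $P$ is nonnegative, with row sums at most one. Add a node $0$ for the exosystem, put $P_{i0}=\iota_i/(2+\Din(i))$, and make node $0$ absorbing. Let $X_t$ be the resulting Markov chain and $\tau$ its hitting time of node $0$. Define
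\[
h_i=\E_i\tau=(M^{-1}\one)_i,\qquad m_i=\E_i\tau^2,\qquad S_i(t)=\Prob_i(\tau>t)=(P^t\one)_i ,
\]
and let $h=\max_ih_i$, $m=\max_im_i$, $h_0=0$ and $\tilde x_0=0$. Then $2\leq h_i\leq\sqrt{m_i}$, and Markov's inequality gives $(t+1)S_i(t)\leq h_i$.

\begin{definition}
Let $\beta\geq1$. A network is \emph{$\beta$-graded} if $|h_j-h_l|\leq\beta$ whenever $P_{jl}>0$, where $j\geq1$ and $l\geq0$. The \emph{directed path} is the network with $a_{j,j-1}=1$ for $2\leq j\leq N$, no other edges, $\iota_j=1$ only for $j=1$, and $\Din(j)=1$ for all $j$.
\end{definition}

On the directed path $h_j=3j$, so it is $3$-graded. The same holds for every directed tree with unit weights, $\Din(j)=1$, and only the root connected to the exosystem.

On a $\beta$-graded network, start the walk at $i$ and put $Z_t=h_{X_t}+\min(t,\tau)-h_i$. Since $h_j=1+\sum_lP_{jl}h_l$, this is a martingale. Its increments are at most $2\beta$ in modulus, have conditional variance at most $\beta^2$, and vanish after time $\tau$. By the inequalities of Chebyshev and Azuma, for $\lambda>0$,
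\begin{equation}\label{eq:mart}
\Prob_i(|Z_t|>\lambda)\leq\frac{\beta^2t}{\lambda^2},\qquad
\Prob_i(Z_t\geq\lambda)\leq e^{-\lambda^2/(8\beta^2t)},\qquad
\Var_i\tau\leq\beta^2h_i .
\end{equation}
In particular $h_i^2\leq m_i\leq h_i^2+\beta^2h_i$.

\section{Transients of the protocol with $\gamma=1$}

\subsection{An upper bound for all networks}

Define
\[
\Psi(m)=\tfrac12\big(\tfrac32\rho\,m\big)^{2/3}.
\]

\begin{theorem}\label{th:upper}
Let $\gamma=1$, let the gains satisfy \eqref{eq:gains}, and fix $\rho>0$. Then, uniformly over all networks,
\[
\Pi_i\leq(1+o(1))\Psi(m_i)\quad\text{as }m_i\to\infty,\qquad\qquad
T_s\leq(1+o(1))\frac{\Psi(m)}{\kappa-3/2}\quad\text{as }m\to\infty .
\]
\end{theorem}

The proof uses three lemmas. We first separate the linear network dynamics from the saturated agents, for any $\gamma\in(0,1]$. Put $e=\tilde x-\chi$ and
\[
\Phi=I\otimes A-M\otimes\Gamma,\qquad Q=I-\gamma M .
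\]
Protocol \eqref{eq:full} gives $e(t+1)=\Phi e(t)$. For \eqref{eq:partial}, put $\bar e=(M\otimes I)\tilde x-\hat x$. Then
\[
e(t+1)=\Phi e(t)+(I\otimes\Gamma)\bar e(t),\qquad \bar e(t+1)=(I\otimes(A-FC))\bar e(t).
\]
Hence, for admissible initial conditions,
\begin{equation}\label{eq:e}
e(t)=\Phi^t\tilde x(0)+\sum_{l=0}^{t-1}\Phi^{l}\big(M\otimes\Gamma(A-FC)^{t-1-l}\big)\tilde x(0),
\end{equation}
where the sum is absent for \eqref{eq:full}. If position and velocity components are collected in vectors $f$ and $g$, then $\Phi$ acts as
\begin{equation}\label{eq:Phi}
(f,g)\mapsto(Pf+Qg,\;Qg).
\end{equation}
Let $r_i=Ke_i/k_1$. When we consider a single agent we drop its index and write $s=\sigma(u)$. Then
\begin{equation}\label{eq:agent}
p(t+1)=p(t)+v(t),\qquad v(t+1)=v(t)+s(t),\qquad u=-k_1(p+\kappa v-r).
\end{equation}
The signal $r$ is a linear function of the initial errors and is unaffected by saturation. Fix $\eta\in(0,1)$ with $\|(A-FC)^t\|\leq c\eta^t$. For \eqref{eq:full}, take $\eta=1/2$.

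\begin{lemma}\label{lem:r}
The following hold for all admissible initial conditions.
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1]$ and $\eps_0>0$ there is an integer $t_*=O(h\log h)$, independent of the initial condition, such that $\sum_{t\geq t_*}|r_i(t)|\leq\eps_0$ for all $i$. On $\beta$-graded networks one can take $t_*=O(h)$.
\item[(b)] If $\gamma=1$, then
\begin{gather}
|r_i(t)|\leq c\sum_{l=0}^t\eta^{t-l}(l+1)\,\E_i\|\tilde x_{X_l}(0)\|\leq c\rho h_i,\label{eq:r1}\\
\big|r_i(t)-t\,\E_iv_{X_t}(0)\big|\leq c\rho\sqrt{\min(t+1,h_i)}.\label{eq:r2}
\end{gather}
\item[(c)] If $\gamma=1$ and all $\Din(j)\leq\bar d$, then $|\Delta^2r_i(t)|\leq c\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:Phi}, the nonzero blocks of $\Phi^t$ are $P^t$, $Q^t$ and $\sum_{l=1}^tP^{t-l}Q^l$. The matrix $Q$ describes a slowed walk with mean hitting times $h_i/\gamma$. By Markov's inequality, $\|P^t\|$ and $\|Q^t\|$ are at most $1/2$ for $t\geq2h/\gamma$. Hence $\|\Phi^t\|\leq c(t+1)e^{-t/(ch)}$.

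On a graded network, $\tau>t\geq2h$ implies $Z_t\geq t/2$, and the same argument applies to the slowed walk. So \eqref{eq:mart} gives $\|P^t\|,\|Q^t\|\leq e^{-t/c}$ for $t\geq2h/\gamma$. Hence $\|\Phi^t\|\leq c(t+1)e^{-t/c}$ for $t\geq4h/\gamma$. Both claims now follow from \eqref{eq:e}.

(b) Now $\Phi^t=P^t\otimes A^t$ with $A^t=I+t(A-I)$. Substituting $P^lM=P^l-P^{l+1}$ in \eqref{eq:e} gives the first inequality in \eqref{eq:r1}. The second follows from $(l+1)S_i(l)\leq h_i$.

The first term of \eqref{eq:e} contributes $(t+\kappa)\E_iv_{X_t}(0)+\E_ip_{X_t}(0)$ to $r_i(t)$. This proves \eqref{eq:r2} for full-state coupling.

Now let $\Din(j)\leq\bar d$, and put $\delta=1/(2+\bar d)$. The diagonal entries of $P$ are at least $\delta$. So $P=\delta I+(1-\delta)P'$, where $P'$ is nonnegative with $\|P'\|\leq1$. If $\pi_t$ is the binomial distribution with parameters $t$ and $1-\delta$, then
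\[
P^tM=(1-\delta)\sum_l\big(\pi_t(l)-\pi_t(l-1)\big)(P')^l .
\]
Since $\pi_t$ is unimodal, $\|P^tM\|\leq2\max_l\pi_t(l)\leq c/\sqrt{t+1}$. Splitting the power of $P$ into two halves shows that the $i$th row of $(l+1)P^lM$ has absolute sum at most
\[
c\sqrt{l+1}\,S_i(\lfloor l/2\rfloor)\leq c\sqrt{\min(l+1,h_i)} .
\]
Here we used $S_i(l)\leq\min(1,\sqrt{h_i/(l+1)})$. This bounds the sum in \eqref{eq:e} and completes the proof of \eqref{eq:r2}.

(c) The same splitting gives $\|P^tM^2\|\leq c/(t+1)$. Since $\Delta^2(tP^t)=tP^tM^2-2P^{t+1}M$, the sequence $\Phi^t$, extended by zero to $t<0$, has bounded second differences. By \eqref{eq:e}, $e$ is the convolution of this sequence with a sequence whose norms sum to at most $c\rho$.
\end{proof}

\begin{lemma}\label{lem:V}
Consider \eqref{eq:agent} with an arbitrary signal $r$, and let
\[
V=k_1(v+s)^2+(1-\tfrac12k_1)s^2+2s(u-s),\qquad \mu=1-\tfrac12k_1-|1+k_1-k_2| .
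\]
Then $\mu>0$ and
\begin{equation}\label{eq:dV}
\Delta V(t)\leq-\mu\big(s(t)^2+s(t+1)^2\big)+2k_1|\Delta r(t)| .
\end{equation}
Moreover, there is $\eps_0\in(0,1)$, depending only on $\eps$ and the gains, with the following property. If $\sum_{t\geq t_1}|r(t)|\leq\eps_0$, then $|p(t)|,|v(t)|\leq\eps$ for all $t\geq t_1+c(1+v(t_1)^2+|p(t_1)|)$.
\end{lemma}

\begin{proof}
The inequality $\mu>0$ is a restatement of \eqref{eq:gains}. Write $s_+=s(t+1)$. Using
\begin{equation}\label{eq:du}
\Delta u=-k_1v-k_2s+k_1\Delta r,
\end{equation}
we obtain, as in \cite{LSS},
\[
\Delta V=-(1-\tfrac12k_1)(s_+^2+s^2)+2(1+k_1-k_2)s_+s+2(s_+-s)(u-s)+2k_1s_+\Delta r .
\]
If $u\neq s$, then $s=\pm1$ has the sign of $u-s$. Hence $(s_+-s)(u-s)\leq0$, which gives \eqref{eq:dV}.

We have $V\geq0$ and $V(t_1)\leq c(1+v(t_1)^2+|p(t_1)|)$. Summing \eqref{eq:dV} yields a time $t_2\in[t_1,t_1+c(1+V(t_1))]$ with $s(t_2)^2+s(t_2+1)^2\leq\eps_0^2$. At these two times $u=s$. So \eqref{eq:du} gives $|v(t_2)|\leq c'\eps_0$, where $c'$ denotes constants depending only on the gains. By \eqref{eq:dV}, $V(t)\leq c'\eps_0$ for all $t\geq t_2$. For small $\eps_0$ this forces $u=s$, and therefore $|u|,|v|,|p|\leq c'\sqrt{\eps_0}$.
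\end{proof}

From now on $t_*$ is the time given by Lemma~\ref{lem:r}(a) for this $\eps_0$. Since $\eps$ is arbitrary, the two lemmas also show that all errors converge to zero.

To follow large oscillations we interpolate in time. Let $q$ be the $C^1$ function on $[0,\infty)$ with
\[
q(n)=p(n)+\tfrac12v(n),\qquad \dot q(n)=v(n),\qquad \ddot q=s(n)\ \text{ on }(n,n+1)
\]
for all integers $n\geq0$. These conditions are consistent by \eqref{eq:agent}. For $t=n+\phi$ with $0\leq\phi<1$, put
\[
z(t)=r(n)-(\kappa-\tfrac12-\phi)v(n).
\]
Then $u(n)/k_1=z(t)-q(t)+\frac12\phi^2s(n)$. With $c_1=1/k_1+1/2$ we therefore have
\begin{equation}\label{eq:relay}
\ddot q(t)=\sgn\big(z(t)-q(t)\big)\qquad\text{whenever }|z(t)-q(t)|\geq c_1 .
\end{equation}
Define
\[
E=\tfrac12\dot q^2+|q|,\qquad \omega(a)=(2a)^{3/2}.
\]
A zero of $\dot q$ is a \emph{turning time}, and the value of $E=|q|$ there is its \emph{amplitude}. At the integer nearest to a turning time of amplitude $a$ we have $|p|\geq a-1$. The interval between two consecutive turning times is a \emph{swing}.

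\begin{lemma}\label{lem:swing}
There is $a_*$, depending only on the gains, such that the following holds. Let $a=E(t_0)\geq a_*$. Suppose that $|r(n)|\leq R\leq a/16$ for all integers $n\geq0$ in the \emph{window} $[t_0-1,t_0+4\sqrt a]$. Put $W=R+7\kappa\sqrt a$.
\begin{enumerate}
\item[(a)] There is a first turning time $t_1>t_0$. It satisfies $t_1\leq t_0+4\sqrt a$, and $|E-a|\leq2W\leq a/4$ on $[t_0,t_1]$.
\item[(b)] Suppose that $t_0$ is a turning time, and write $E(t_1)=a+2b$. Then $t_1-t_0\geq2\sqrt a$ and $t_1-t_0=2\sqrt{2a}\,(1+O(W/a))$. Moreover
\begin{equation}\label{eq:omega}
\omega(a+2b)-\omega(a)=3\nu b\,(t_1-t_0),\qquad \tfrac12\leq\nu\leq2,\quad \nu=1+O(W/a).
\end{equation}
There is a nonempty set $J$ of integers in $[t_0,t_1]$, on which $\sqrt a\leq|v|\leq6\sqrt a$ and $|v|=\sqrt{2a}\,(1+O(W/a))$, such that
\begin{equation}\label{eq:b}
\min_J\big[r\sgn v-(\kappa-\tfrac12)|v|\big]-c_1\;\leq\; b\;\leq\;\max_J\big[r\sgn v-(\kappa-\tfrac32)|v|\big]+c_1 .
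\end{equation}
In particular, $b\geq\min_J(r\sgn v)-7\kappa\sqrt a$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Since $|\ddot q|\leq1$, we have $|v|\leq6\sqrt a$ in the window. For large $a_*$ it follows that $|z|+c_1\leq W\leq a/8$ on $[t_0,t_0+4\sqrt a]$. By \eqref{eq:relay}, $\ddot q=-\sgn q$ when $|q|>W$, and then $E$ is constant.

By symmetry we may assume that $\dot q>0$ just after $t_0$. We have $\dot E=(\ddot q+\sgn q)\dot q$. While $q$ increases, $E$ can therefore fall by at most $2W$ as $q$ crosses $[-W,0]$, and rise by at most $2W$ as $q$ crosses $[0,W]$. Thus $|E-a|\leq2W$. In the band $|q|\leq W$ we have $|\frac12\dot q^2-a|\leq3W$, so $\dot q\geq\sqrt{5a/4}$ and $q$ does not stop there.

The motion spends at most $\sqrt{2a}$ time units below the band and at most $2W/\sqrt a\leq\sqrt a/4$ inside it. Above the band it stops within $\sqrt{5a/2}$ time units. The total is less than $4\sqrt a$, which proves (a).

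In case (b) we have $q(t_0)=-a$. The times spent below and above the band are exactly $\sqrt{2(a-W)}$ and $\sqrt{2(a+2b-W)}$. This gives the claims on $t_1-t_0$. The mean value theorem gives \eqref{eq:omega} with $\nu=2\sqrt{2\tilde a}/(t_1-t_0)$ for some $\tilde a$ with $|\tilde a-a|\leq2W$.

Let $J$ consist of the integers $\lfloor t\rfloor$ with $t\in[t_0,t_1]$ and $|q(t)|\leq W$. Since $|v(\lfloor t\rfloor)-\dot q(t)|\leq1$, the claims on $v$ hold, and $\dot q(t_0)=0$ shows that $J\subset[t_0,t_1]$. Denote the two bounds in \eqref{eq:b} by $b_-$ and $b_+$. They lie in $[-W,W]$, and $b_-+c_1\leq z\leq b_+-c_1$ in the band. So throughout the swing, $\ddot q=1$ for $q<b_-$ and $\ddot q=-1$ for $q>b_+$. Since $\dot q$ vanishes at both ends,
\[
0=\int_{-a}^{a+2b}\ddot q\,dq=b_-+b_+-2b+\int_{b_-}^{b_+}\ddot q\,dq .
\]
The last integral is at most $b_+-b_-$ in modulus, which gives \eqref{eq:b}.
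\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix an agent $i$, an admissible initial condition, and a large number $\bar m\geq m_i$. Put $\bar a=\bar m^{7/12}$ and $E^*=\sup_tE(t)<\infty$. We claim that
\begin{equation}\label{eq:Estar}
E^*\leq(1+o(1))\Psi(\bar m)\qquad\text{as }\bar m\to\infty .
\end{equation}
By \eqref{eq:r1}, $|r|=O(\sqrt{\bar m})=o(\bar a)$. So Lemma~\ref{lem:swing} applies whenever $E\geq\bar a$, and it does so with $W/a=o(1)$.

Suppose that $E(t'')\geq2\bar a$. Since $E(0)=O(1)$, there is a last time $t'<t''$ with $E(t')=\bar a$. By Lemma~\ref{lem:swing}(a), the first turning time after $t'$ precedes $t''$ and has amplitude at most $2\bar a$. Let $t_1<\cdots<t_n$ be the turning times in $(t',t'']$. Their amplitudes $a_1,\ldots,a_n$ are at least $\bar a$, and $E(t'')\leq(1+o(1))a_n$.

By \eqref{eq:r2}, $|r(l)|\leq\rho\,lS_i(l)+O(\bar m^{1/4})$. Since $\kappa>3/2$ and $\sqrt{a_k}\geq\bar m^{7/24}$, the damping term in \eqref{eq:b} absorbs both this error and $c_1$. Put $\ell=4\sqrt{E^*}$, which bounds the length of each of these swings. For $b_k=(a_{k+1}-a_k)/2$ we obtain
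\[
b_k\leq\rho\max_{l\in J}lS_i(l)\leq\rho\,(t+\ell)\,\Prob_i(\tau>t-\ell)\qquad\text{for all }t\in[t_k,t_{k+1}] .
\]
Summing \eqref{eq:omega} over the swings gives
\[
\omega(a_n)-\omega(a_1)\leq(3+o(1))\rho\int_0^\infty(t+\ell)\Prob_i(\tau>t-\ell)\,dt
\leq(\tfrac32+o(1))\rho\,\E_i(\tau+2\ell)^2 .
\]
Consequently
\[
\omega(E^*)\leq(1+o(1))\Big[\omega(2\bar a)+\tfrac32\rho\big(\sqrt{\bar m}+8\sqrt{E^*}\big)^2\Big].
\]
This first implies $E^*=O(\bar m^{2/3})$, and then $\omega(E^*)\leq(\frac32+o(1))\rho\bar m$, which is \eqref{eq:Estar}. Since $|p|\leq E^*+\sqrt{E^*}$, the choice $\bar m=m_i$ proves the bound on $\Pi_i$.

Now take $\bar m=m$. Then $t_*=O(h\log h)=o(\bar a)$, and $|r|\leq1$ from time $t_*$ on. If $E(t_*+1)\geq\bar a$, a turning time follows within $O(m^{1/3})$ time units. By Lemma~\ref{lem:swing}(b), each later swing that starts with amplitude at least $\bar a$ satisfies
\[
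a_k-a_{k+1}\geq(\kappa-\tfrac32-o(1))(t_{k+1}-t_k).
\]
Hence $E<\bar a$ at some time between $t_*+1$ and $(1+o(1))\Psi(m)/(\kappa-3/2)$. Apply Lemma~\ref{lem:V} at the next integer time. The agent then needs only $O(\bar a)=o(\Psi(m))$ further steps.
\end{proof}

\subsection{Sharpness on graded networks}

\begin{theorem}\label{th:lower}
Let $\gamma=1$, let the gains satisfy \eqref{eq:gains}, and let $\beta\geq1$. There is $\rho_1$ such that for each fixed $\rho\geq\rho_1$, uniformly over all $\beta$-graded networks,
\begin{gather}
\Pi_i=(1+o(1))\Psi(h_i^2)\qquad\text{as }h_i\to\infty,\label{eq:law1}\\
\frac{1-o(1)}{\kappa-1/2}\leq\frac{T_s}{\Psi(h^2)}\leq\frac{1+o(1)}{\kappa-3/2}\qquad\text{as }h\to\infty .\label{eq:law2}
\end{gather}
\end{theorem}

We obtain this theorem by showing that one sufficiently large oscillation can be amplified for as long as the walk survives. Fix an agent $i$ of a $\beta$-graded network, and write $H=h_i$. Give each agent $j$ the \emph{clock}
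\[
\theta_j=\lfloor H-h_j\rfloor .
\]
An agent that the walk can reach from $i$ in $t$ steps has clock at most $\beta t$. If $\tau>t$, then $\theta_{X_t}=\lfloor t-Z_t\rfloor$.

\begin{definition}
Let $\Lambda\geq1$, $a_0\geq\Lambda^4$ and $T=a_0/\Lambda$. A \emph{$\Lambda$-seed of height $a_0$} for agent $i$ is an admissible initial condition with the following properties.
\begin{enumerate}
\item The initial error vanishes at all agents with $\theta_j>T$.
\item Agent $i$ has a turning time $t_0\leq T/\beta$ with amplitude $a_0$.
\item $|r_i(t)|\leq1$ for all $t\geq t_0-1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pump}
Let $\gamma=1$, $\rho>0$ and $\alpha=\min(1,\rho)$. There is $\Lambda$, which depends on $\rho$ only through $\alpha$, with the following property. Consider $\beta$-graded networks and agents $i$ with $H=h_i\to\infty$ that have $\Lambda$-seeds of uniformly bounded height. Then
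\[
\Pi_i\geq(1-o(1))\Psi(H^2),\qquad T_s\geq(1-o(1))\frac{\Psi(H^2)}{\kappa-1/2}.
\]
\end{lemma}

\begin{proof}
In this proof $c$ may also depend on $\alpha$, but not on $\Lambda$ or $a_0$. We first choose $\Lambda$ large, and then take $H$ large in terms of $\Lambda$, $\rho$ and the bound on $a_0$. Note that $T\geq\Lambda^3$ and $\sqrt{a_0}\leq T/\Lambda$. The signals $v$ and $r$ are those of agent $i$.

\emph{Step 1: the initial condition.} Let $\mathcal J=\{j:\theta_j>T\}$. For $j\in\mathcal J$, put $\alpha_j=\alpha$ if $\theta_j\leq\sqrt H$, and $\alpha_j=\rho$ otherwise. Given $w\in[-1,1]^{\mathcal J}$, add the initial velocity errors $\alpha_jw_j$ to the seed. The result is admissible. The map
\[
w\mapsto\big(\sigma(v(\theta_j))\big)_{j\in\mathcal J}
\]
is a continuous map of the cube into itself, so it has a fixed point by Brouwer's theorem. We use this initial condition from now on. The added velocity errors are thus
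\[
g_j=\alpha_j\,\sigma(v(\theta_j))\quad\text{for }j\in\mathcal J,\qquad g_j=0\quad\text{for all other nodes}.
\]

By \eqref{eq:r1}, they do not affect $r(t)$ for $t\leq T/\beta$. So $t_0$ is still a turning time of amplitude $a_0$. Put $\bar\alpha(t)=\alpha$ for $t\leq\sqrt H/\beta$, and $\bar\alpha(t)=\rho$ afterwards. All $g_j$ that affect $r(t)$ are at most $\bar\alpha(t)$ in modulus. By linearity, \eqref{eq:r2} and the third property of the seed,
\begin{equation}\label{eq:rg}
\big|r(t)-t\,\E_ig_{X_t}\big|\leq c\,\bar\alpha(t)\sqrt{t+1}\qquad\text{for integers }t\geq t_0-1 .
\end{equation}

\emph{Step 2: the oscillation survives beyond time $T$.} For large $H$ we have $\bar\alpha=\alpha$ on $[0,2T]$. So $|r|\leq cT=ca_0/\Lambda$ on $[t_0-1,2T]$. If $t<T$, then $X_t\in\mathcal J$ implies $|Z_t|>T-t$. By \eqref{eq:mart} and \eqref{eq:rg},
\[
|r(t)|\leq c\sqrt T+\frac{cT^2}{(T-t)^2}\qquad\text{for }t_0-1\leq t<T .
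\]

Consider the swings that start in $[t_0,T+\sqrt{a_0})$, for as long as the amplitudes stay in $[a_0/2,2a_0]$. Lemma~\ref{lem:swing} applies to them. Each lasts at least $\sqrt{a_0}$, and its window ends at most $6\sqrt{a_0}$ after its start. There are at most $3T/\sqrt{a_0}$ such swings.

At most eight of them start after $T-7\sqrt{a_0}$, and for these we take $R=cT$. Count the others backwards. The window of the $l$th one ends by time $T-l\sqrt{a_0}$, so we can take $R=c\sqrt T+cT^2/(l^2a_0)$. The total change of amplitude is at most
\[
\sum2W\leq cT+\frac{cT^2}{a_0}+\frac{3T}{\sqrt{a_0}}\,c\sqrt{a_0}\leq\frac{ca_0}{\Lambda}<\frac{a_0}2 .
\]
So the amplitudes do stay in the stated range. We obtain a turning time $t_1\in[T+\sqrt{a_0},2T]$ with amplitude $a_1\in[a_0/2,2a_0]$. Denote the later turning times and amplitudes by $t_k$ and $a_k$, and put $b_k=(a_{k+1}-a_k)/2$.

\emph{Step 3: $r$ is in phase with the velocity.} Let $t\in[T+\sqrt{a_0},H-H^{3/4}]$ be an integer with $|v(t)|\geq3$, and put
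\[
\lambda=\tfrac14\min\big(|v(t)|,\;t-T,\;H-t\big).
\]
Suppose that $|Z_t|\leq\lambda$. Then $\tau>t$, since otherwise $Z_t=\tau-H\leq t-H$. Hence $|\theta_{X_t}-t|\leq\lambda+1$, which has three consequences. First, $X_t\in\mathcal J$. Second, $\sigma(v(\theta_{X_t}))=\sgn v(t)$, because $|\Delta v|\leq1$ and $\lambda+1\leq|v(t)|-1$. Third, $\theta_{X_t}>\sqrt H$ if $t\geq2\sqrt H$.

Put $\underline\alpha(t)=\rho$ for $t\geq2\sqrt H$, and $\underline\alpha(t)=\alpha$ otherwise. By \eqref{eq:mart},
\[
\sgn v(t)\;\E_ig_{X_t}\geq\underline\alpha(t)-2\bar\alpha(t)\beta^2t/\lambda^2 .
\]
We have $t/(H-t)^2\leq t^{-1/2}$. The quotient $t/(t-T)^2$ is at most $2/\Lambda$ for $t\leq2T$, and at most $4/t$ afterwards. Together with \eqref{eq:rg}, this yields
\begin{equation}\label{eq:phase}
r(t)\sgn v(t)\geq t\left[\underline\alpha(t)-c\,\bar\alpha(t)\Big(\frac t{v(t)^2}+\frac1{\sqrt t}+\frac{1_{\{t\leq2T\}}}{\Lambda}\Big)\right].
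\end{equation}

\emph{Step 4: growth.} We prove by induction that
\begin{equation}\label{eq:ind}
\omega(a_k)\geq\omega(a_1)+\frac\alpha4(t_k^2-t_1^2),\qquad \sqrt{a_k}\leq\frac{t_k}{\sqrt\Lambda},
\end{equation}
up to and including the first index $\bar k$ with $t_{\bar k}>H-2H^{3/4}$. Both inequalities hold for $k=1$. Suppose that they hold for some $k$ with $t_k\leq H-2H^{3/4}$.

If $t_k\leq4T$, then $a_k\geq a_1\geq\Lambda t_k/8$. If $t_k\geq4T$, then $t_k\geq2t_1$, and \eqref{eq:ind} gives
\begin{equation}\label{eq:ratio}
t_k/a_k\leq c\,t_k^{-1/3}.
\end{equation}
In both cases $t_k/a_k\leq c/\Lambda$. If $\bar\alpha(2t_k)\neq\alpha$, then $t_k\geq\sqrt H/(2\beta)$. For large $H$ this implies $t_k\geq4T$ and $\rho t_k^{-1/3}\leq1/\Lambda$. So in all cases
\begin{equation}\label{eq:small}
\bar\alpha(2t_k)\big(t_k/a_k+t_k^{-1/2}\big)\leq c/\Lambda .
\end{equation}

By \eqref{eq:ind}, the window of the swing starting at $t_k$ ends before $2t_k$. By \eqref{eq:Estar} we have $\sqrt{a_k}=O(H^{2/3})$, so it also ends before $H-H^{3/4}$. By \eqref{eq:rg} and \eqref{eq:small}, Lemma~\ref{lem:swing} applies with $R=c\bar\alpha(2t_k)t_k\leq ca_k/\Lambda$. On the set $J$ we have $t_k\leq t\leq2t_k$ and $v(t)^2\geq a_k$. Hence \eqref{eq:phase} and \eqref{eq:small} give
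\[
b_k\geq t_k\Big(\alpha-\frac c\Lambda\Big)-7\kappa\sqrt{a_k}\geq t_k\Big(\alpha-\frac c\Lambda-\frac{7\kappa}{\sqrt\Lambda}\Big)\geq\frac\alpha2t_k .
\]
By \eqref{eq:omega} and $t_k+t_{k+1}\leq3t_k$,
\[
\omega(a_{k+1})-\omega(a_k)\geq\tfrac34\alpha t_k(t_{k+1}-t_k)\geq\tfrac14\alpha(t_{k+1}^2-t_k^2).
\]
Also $b_k\leq R+c_1\leq ca_k/\Lambda$, so
\[
\sqrt{a_{k+1}}-\sqrt{a_k}\leq\frac{b_k}{\sqrt{a_k}}\leq\frac{c\sqrt{a_k}}{\Lambda}\leq\frac{t_{k+1}-t_k}{\sqrt\Lambda}.
\]
This completes the induction, and $\Lambda$ is now fixed.

\emph{Step 5: the constant.} Let $H^{3/4}\leq t_k\leq H-2H^{3/4}$. Then $\underline\alpha=\rho$ on the swing. Moreover $t_k/a_k=o(1)$ by \eqref{eq:ratio}, and $\sqrt{a_k}/t_k=O(H^{-1/12})$. The estimates of Step 4 therefore improve to
\[
b_k\geq(1-o(1))\rho t_k,\qquad \nu=1+o(1),\qquad t_{k+1}=(1+o(1))t_k .
\]
Thus $\omega(a_{k+1})-\omega(a_k)\geq(\frac32-o(1))\rho(t_{k+1}^2-t_k^2)$. The first such $t_k$ is $O(H^{3/4})$. Summation gives $\omega(a_{\bar k})\geq(\frac32-o(1))\rho H^2$, that is, $a_{\bar k}\geq(1-o(1))\Psi(H^2)$. This proves the bound on $\Pi_i$.

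\emph{Step 6: slow decay.} By \eqref{eq:r1}, $|r|=O(H)$ at all times. So Lemma~\ref{lem:swing} applies, with $W/a=o(1)$, to every swing of amplitude at least $H^{7/6}$. Consider the swings that start in $[t_{\bar k},H+H^{3/4}+1]$. While the amplitude exceeds $a_{\bar k}/2$, each has length of order $H^{2/3}$ and changes the amplitude by $O(H)$. There are $O(H^{1/12})$ of them, so the total change is $O(H^{13/12})=o(a_{\bar k})$.

For $t\geq H+H^{3/4}$, the variance bound in \eqref{eq:mart} gives
\[
tS_i(t)\leq\frac{\beta^2Ht}{(t-H)^2}=O(\sqrt H).
\]
Hence $|r(t)|=O(\sqrt H)$ by \eqref{eq:r2}. For all later swings with $a_k\geq H^{7/6}$, Lemma~\ref{lem:swing}(b) now gives
\[
a_k-a_{k+1}\leq(\kappa-\tfrac12+o(1))(t_{k+1}-t_k).
\]
The errors converge to zero, so there is a first later turning time with amplitude below $H^{7/6}$. It is at least $(1-o(1))\Psi(H^2)/(\kappa-1/2)$. Its amplitude is still at least $\frac34H^{7/6}>\eps+1$, which proves the bound on $T_s$.
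\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The upper bounds follow from Theorem~\ref{th:upper} and $m_i\leq h_i^2+\beta^2h_i$. For the lower bounds, let $\rho\geq1$, so that $\alpha=1$ and $\Lambda$ does not depend on $\rho$. We show that for large $\rho$ a seed is obtained by taking $v_i(0)=\rho$ and all other initial errors zero.

If $X_t=i$, then $Z_t=t$. So \eqref{eq:mart} and \eqref{eq:r1} give $|r(t)|\leq c\rho e^{-t/c}$. Since $|\ddot q|\leq1$, the first turning time $t_0$ is at least $\rho$, and $q(\rho)\geq\rho^2/2$. On $[0,3\rho]$ we have $|v|\leq4\rho$, and hence $|z|+c_1\leq c\rho$. For large $\rho$, \eqref{eq:relay} gives $\ddot q=-1$ from time $\rho$ until $\min(t_0,3\rho)$. As $\dot q(\rho)\leq2\rho$, we obtain
\[
\rho\leq t_0\leq3\rho,\qquad \tfrac12\rho^2\leq a_0=q(t_0)\leq8\rho^2 .
\]
For large $\rho$ it follows that $a_0\geq\Lambda^4$, that $t_0\leq a_0/(\beta\Lambda)$, and that $|r(t)|\leq1$ for $t\geq t_0-1$. Also $\theta_i=0$. So we have a seed, and Lemma~\ref{lem:pump} applies. For \eqref{eq:law2} we choose $i$ with $h_i=h$.
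\end{proof}

\subsection{A critical radius on the directed path}

\begin{theorem}\label{th:path}
Let $\gamma=1$, let the gains satisfy \eqref{eq:gains}, and consider the directed path with $N\to\infty$. For each $\rho>0$ exactly one of the following holds.
\begin{enumerate}
\item[(i)] $T_s=\Theta(N)$.
\item[(ii)] $T_s=\Theta(N^{4/3})$, the bounds \eqref{eq:law2} hold with $h=3N$, and
\[
\Pi_N=(1+o(1))\,\tfrac12\big(\tfrac{27}2\rho\big)^{2/3}N^{4/3}.
\]
\end{enumerate}
There is $\rho_c\in(0,\infty)$ such that (i) holds for $\rho<\rho_c$ and (ii) holds for $\rho>\rho_c$. If $\sigma$ is replaced by the identity, then $T_s$ and $\Pi_N$ are $\Theta(N)$ for every $\rho$.
\end{theorem}

We need two further lemmas. The first concerns the linear regime, and the second holds for arbitrary protocols.

\begin{lemma}\label{lem:linear}
Let $\gamma=1$. If $\sigma$ is replaced by the identity, then $\Pi_i\leq c\rho h_i$ on every network, and $T_s=O(h)$ on $\beta$-graded networks. If all $\Din(j)\leq\bar d$, there is $\rho_0>0$, independent of the network, such that the actuators never saturate for $\rho\leq\rho_0$.
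\end{lemma}

\begin{proof}
Without saturation, $\tilde x_i(t+1)=(A-BK)\tilde x_i(t)+k_1Br_i(t)$. The characteristic polynomial of $A-BK$ is $(\lambda-1)^2+k_2(\lambda-1)+k_1$, which is Schur stable under \eqref{eq:gains}. The first two claims follow from \eqref{eq:r1} and Lemma~\ref{lem:r}(a).

By \eqref{eq:du}, the linear system satisfies $\Delta^2u+k_2\Delta u+k_1u=k_1\Delta^2r$, with $u(0)=0$ and $|u(1)|\leq c\rho$. Lemma~\ref{lem:r}(c) gives $|u|\leq c\rho$ at all times. If $c\rho\leq1$, the linear solution is also the solution of the saturated system.
\end{proof}

\begin{lemma}\label{lem:causal}
Consider any protocol on the directed path, linear or not, with or without saturation, started from a fixed protocol state. Suppose that the next state of each agent and its protocol depends only on their current state and on that of the preceding node. Then $\Pi_N\geq\rho(N-1)$, and $T_s\geq N$ if $\rho(N-1)>\eps$.
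\end{lemma}

\begin{proof}
Start all agents at zero, and start the exosystem at position zero with velocity $\rho$ or $-\rho$. By induction, the state of agent $j$ at a time $t<j$ is the same in both cases. At time $N-1$ the two reference positions differ by $2\rho(N-1)$. So in one of the two cases $|p_N(N-1)|\geq\rho(N-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
If $T_s/N$ is bounded, then (i) holds by Lemma~\ref{lem:causal}. Suppose that it is unbounded. On the path of length $n$ we have $t_*=O(n)$, and Lemma~\ref{lem:V} gives
\[
T_s\leq t_*+1+c\big(1+\sup E_j(t_*+1)\big),
\]
where the supremum is over agents $j$ and admissible initial conditions. So we can choose $n$, an agent $j\leq n$ and an initial condition for which $E_j(t_*+1)/n$ is as large as we please.

Apply Lemma~\ref{lem:swing}(a) at time $t_*+1$ with $R=1$. It gives a turning time $t_0>t_*+1$ of agent $j$, of amplitude $a_0\geq\frac34E_j(t_*+1)$, with $t_0\leq O(n)+5\sqrt{a_0}$. We can therefore fix the choice so that
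\[
a_0\geq\Lambda^4,\qquad 3n\leq a_0/\Lambda,\qquad 3t_0\leq a_0/\Lambda,
\]
where $\Lambda$ is given by Lemma~\ref{lem:pump} for $\beta=3$. Also $|r_j(t)|\leq1$ for $t\geq t_0-1$.

Now let $N\geq n$ be arbitrary. Give the last $j$ agents of the path of length $N$ the initial errors of agents $1,\ldots,j$ above, and give all others zero error. The matrix $P$ is lower triangular and Toeplitz. By \eqref{eq:e}, agent $N$ therefore reproduces the motion of agent $j$. The clocks for agent $N$ are $\theta_l=3(N-l)$, so we have a $\Lambda$-seed whose height does not depend on $N$. Lemma~\ref{lem:pump} and Theorem~\ref{th:upper} give (ii).

The time $T_s$ is nondecreasing in $\rho$. Alternative (i) holds for $\rho\leq\rho_0$ by Lemma~\ref{lem:linear}, and (ii) holds for $\rho\geq\rho_1$ by Theorem~\ref{th:lower}. This proves the existence of $\rho_c$. The last claim follows from Lemmas~\ref{lem:linear} and~\ref{lem:causal}.
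\end{proof}

\begin{remark}
The lower bounds are worst-case statements, and they make no claim about random initial conditions. We have not determined the value of $\rho_c$, or the exact constant for $T_s$ between the two bounds in \eqref{eq:law2}.
\end{remark}

\section{Scale-free protocol design with $\gamma<1$}

For $\gamma=1$, the position and velocity components of $e$ travel through the network at the same speed. This produces the factor $t$ in \eqref{eq:r2}. Choosing $\gamma<1$ separates the two speeds. The order of the protocol, the exchanged variables and the set of gains remain the same.

\begin{theorem}\label{th:design}
Let $0<\gamma<1$, and let the gains satisfy \eqref{eq:gains}. Then \eqref{eq:full} and \eqref{eq:partial} achieve $x_i(t)-x_r(t)\to0$ on every network, for all initial conditions of the agents, the exosystem and the protocols. For admissible initial conditions and every $\rho>0$,
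\begin{equation}\label{eq:design}
|p_i(t)|+v_i(t)^2\leq c\,(1+\rho^2+\rho h_i)\qquad\text{for all }i\text{ and }t .
\end{equation}
Moreover $T_s=O(h\log h)$ on all networks, and $T_s=O(h)$ on $\beta$-graded networks. On the directed path, $\Pi_N$ and $T_s$ are $\Theta(N)$ for every $\rho$, which is the best order possible among the protocols of Lemma~\ref{lem:causal}.
\end{theorem}

\begin{proof}
The matrices $\Phi$ and $A-FC$ are Schur stable. So $r_i$ decays exponentially for every initial condition, and Lemma~\ref{lem:V}, applied for every $\eps$, gives convergence.

Let $(f(t),g(t))$ be a trajectory of \eqref{eq:Phi} starting at $(f_0,g_0)$. Then $g(t)=Q^tg_0$ and $f(t)=P^tf_0+\sum_{l=0}^{t-1}P^{t-1-l}Q^{l+1}g_0$. The matrices $P$ and $Q$ commute, and $Q-P=(1-\gamma)M$. Hence
\[
M\sum_{l=0}^{t-1}P^{t-1-l}Q^l=\frac{Q^t-P^t}{1-\gamma}.
\]
Since $\Delta f=-Mf+Qg$, we obtain
\[
\Delta f(t)=-P^tMf_0+\frac{P^t-\gamma Q^t}{1-\gamma}\,Qg_0,\qquad \Delta g(t)=-\gamma Q^tMg_0 .
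\]
Now $\sum_t(P^t\one)_i=h_i$, $\sum_t(Q^t\one)_i=h_i/\gamma$ and $\|M\|\leq2$. So the components of this trajectory at agent $i$ have total variation at most $ch_i\|(f_0,g_0)\|$.

By \eqref{eq:e}, $e$ is a superposition of delayed trajectories of this kind, whose initial norms sum to at most $c\rho$. Therefore
\[
\sup_t|r_i(t)|+\sum_{t\geq0}|\Delta r_i(t)|\leq c\rho h_i .
\]
Since $u_i(0)=0$, we have $V(0)\leq k_1\rho^2$. Then \eqref{eq:dV} gives $V(t)\leq c(\rho^2+\rho h_i)$ for all $t$. The definition of $V$ shows that $v^2+|u|\leq c(1+V)$, and \eqref{eq:agent} gives $|p|\leq|u|/k_1+\kappa|v|+|r|$. This proves \eqref{eq:design}.

Lemma~\ref{lem:V} now gives $T_s\leq t_*+O(h)$, and Lemma~\ref{lem:r}(a) gives the two bounds on $T_s$. The lower bounds on the path are those of Lemma~\ref{lem:causal}.
\end{proof}

\section{Examples}

We evaluate the formulas for the three pairs of gains used in the simulations of \cite{LSS}, on the directed path. The numbers below follow from the theorems and are not simulation results.

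Let $\gamma=1$ and $\rho>\rho_c$. For all three pairs, the peak of the last agent is asymptotically $\frac12(\frac{27}2\rho)^{2/3}N^{4/3}\approx2.83\,\rho^{2/3}N^{4/3}$. By \eqref{eq:law2}, all limit points of $T_s/\Pi_N$ lie in the following intervals.
\[
\begin{array}{c|c|c}
(k_1,k_2)&\kappa&\text{limit points of }T_s/\Pi_N\\ \hline
(0.5,\,1)&2&[2/3,\,2]\\
(1,\,2)&2&[2/3,\,2]\\
(1.5,\,2.5)&5/3&[6/7,\,6]
\end{array}
\]
With the same gains and $\gamma=1/2$, that is, with
\[
\Gamma=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix}\qquad\text{in place of}\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix},
\]
both the peak and the synchronization time are of order $N$ for every $\rho$.

\begin{thebibliography}{99}

\bibitem{LSS} Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scale-free linear protocol design for global regulated state synchronization of discrete-time double-integrator multi-agent systems subject to actuator saturation. arXiv:2210.14453, 2022.

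\bibitem{LSSN} Z.~Liu, A.~Saberi, A.~A. Stoorvogel, and D.~Nojavanzadeh. Global regulated state synchronization for homogeneous networks of non-introspective agents in presence of input saturation: Scale-free nonlinear and linear protocol designs. \emph{Automatica}, 119:109041, 2020.

\bibitem{LSS2} Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scalable global state synchronization of discrete-time double integrator multi-agent systems with input saturation via linear protocol. arXiv:2204.02129, 2022.

\bibitem{YSS} T.~Yang, A.~A. Stoorvogel, and A.~Saberi. Dynamic behavior of the discrete-time double integrator with saturated locally stabilizing linear state feedback laws. \emph{Int. J. Robust Nonlinear Control}, 23, 2013.

\bibitem{ShiSaberi} G.~Shi and A.~Saberi. On the input-to-state stability (ISS) of a double integrator with saturated linear control laws. In \emph{Proc. American Control Conference}, 2002.

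\bibitem{WSSG} X.~Wang, A.~Saberi, A.~A. Stoorvogel, and H.~F. Grip. Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback. \emph{Automatica}, 48(2):430--435, 2012.

\bibitem{Chitour} Y.~Chitour. On the $L^p$-stabilization of the double integrator subject to input saturation. \emph{ESAIM Control Optim. Calc. Var.}, 6:291--331, 2001.

\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. arXiv:1112.4011, 2011.

\bibitem{CV} C.~E. Cantos and J.~J.~P. Veerman. Transients in the synchronization of oscillator arrays. arXiv:1308.4919, 2013.

\bibitem{FS} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

\bibitem{HT1} J.~Hansson and E.~Tegling. A closed-loop design for scalable high-order consensus. In \emph{Proc. IEEE Conference on Decision and Control}, 2023.

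\bibitem{HT2} J.~Hansson and E.~Tegling. Closed-loop design for scalable performance of vehicular formations. Preprint, 2024.

\bibitem{FF} J.~Fajans and L.~Friedland. Autoresonant (nonstationary) excitation of pendulums, Plutinos, plasmas, and other nonlinear oscillators. \emph{Amer. J. Phys.}, 69:1096--1102, 2001.

\end{thebibliography}

\end{document}
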